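# Two Moments Suffice for the Rate Separation in Finite-Time Hessian Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging sketched Newton directions cannot correct a bias that is present in every sketch. Subedi, Snahoshchenko and Zhao (2026) proved that, for small Gaussian sketches, an early-stopped flow with a negative shift has much less of this bias than any stable shifted inverse. In terms of a small spectral ratio $\zeta$, the two mean-direction losses are $O(\zeta^4\log^2(1/\zeta))$ and $\Omega(\zeta^2)$. Their proof imports the Marchenko–Pastur theorem and a deterministic equivalent for the sketched inverse, and then extracts an outlying atom from a limiting spectral measure. We give a shorter proof that cites neither result and never locates the atom. The response of the flow is the expectation of a convex function of one random variable. The shift makes that function equal to the exact Newton flow at the mean of the variable, so the sketching error is a Jensen gap, which the variance controls. The only random-matrix inputs are Gordon's comparison inequality and the standard bound on the norm of a Gaussian matrix. We recover the whole theorem, with smaller constants and without its outlier condition or its lower bound on the nonzero eigenvalues.

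## 1 Introduction

A regularized Newton step requires $d_\star=(H+\lambda I)^{-1}g$, where $H\succeq0$ is a $d\times d$ Hessian, $g$ is the gradient and $\lambda>0$. In distributed Hessian sketching, each of $q$ workers sees only $B=SHS^\top$, for its own Gaussian matrix $S\in\mathbb R^{m\times d}$. It applies a scalar filter $f$ and sends $S^\top f(B)Sg$ to a server, which takes the average (Dereziński et al., 2020; Romanov et al., 2025).

Subedi et al. (2026), abbreviated SSZ, compare two filters: the shifted inverse $1/(x+\alpha)$, called an *endpoint*, and the *finite-time* (FT) filter

$$
f_t(x)=\int_0^t e^{-(x-\nu)u}\,du. \tag{1}
$$

Their main result, Theorem 3.2, concerns a gradient carried by a few large eigenvalues, the head, above a long tail. It gives a second-order lower bound on the loss of every stable endpoint and a fourth-order upper bound, up to logarithms, for FT.

To bound the FT response at a head eigenvalue $\theta$, SSZ compute where the sketch moves $\theta$ and how much spectral mass moves with it. We show that both computations can be skipped. If $a$ is the limit of $\operatorname{tr}(H)/m$, the relevant spectral measure has mean exactly $\theta+a$, whether or not it has an atom. At the level $\nu=a-\lambda$,

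$$
(\theta+\lambda)f_t(\theta+a)=1-e^{-(\theta+\lambda)t}, \tag{2}
$$

which is the response of gradient flow on the unsketched Newton system. It remains to bound the difference between the mean of $f_t$ and its value at the mean, and one Taylor expansion does this.

**Contributions.**

- **A two-moment response bound.** Convexity gives the lower bound on the FT response, and the variance gives the upper bound (Lemma B.1). This replaces the outlier analysis.
- **A self-contained limit.** We prove the existence of the limiting responses, the bound on the lower spectral edge and the endpoint formula directly (Proposition 3.1). No limit theorem for random matrices is imported.
- **The full theorem under weaker hypotheses.** Theorem 3.2 below contains every conclusion of the SSZ theorem. It allows head eigenvalues that are not outliers and tails that accumulate at zero. The leading constant of the FT bound drops from $324$ to $16$.

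## 2 Related Work

The rate separation, the loss and the choice of shift and stopping time are due to SSZ, and theirs is the only earlier proof we know. Table 1 compares it with ours. We keep three of their elementary calculations and reprove them: the sign symmetry behind (4), the scale estimates (15) and the variance bound (16). The filter comes from Zhao (2026), who obtains regression risk bounds through localized Duhamel integrals. In that work the trace of the tail already sets the shift, and its squared spectrum controls the error.

Our tools are classical. Lemma B.1 uses the quadratic majorant of Bennett (1962) and is a consequence of the sharpened Jensen inequality of Liao & Berg (2019). Bounding $s^\top f(B)s$ by moments is standard in numerical linear algebra (Golub & Meurant, 2010). The spectral edge and the endpoint formula are known (Silverstein & Choi, 1995; Bai & Silverstein, 1998; LeJeune et al., 2024). For the edge we adapt the Gaussian-comparison proof of the isotropic case (Gordon, 1988; Davidson & Szarek, 2001); Collins & Yamagishi (2026) use Gaussian comparison for the edges of another ensemble. For the endpoint formula we use the leave-one-out argument of Marchenko & Pastur (1967) and Silverstein & Bai (1995), which is brief at a real positive shift. What is new here is the reduction of the SSZ theorem to two moments and a lower bound on the support.

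Table 1: **Ingredients of the two proofs.** Appendix numbers of SSZ refer to their conference submission.

| Task | SSZ | This paper |
|---|---|---|
| Limiting responses | Marchenko–Pastur theorem and the equivalent of LeJeune et al. (D.1–D.3) | One leave-one-out estimate and the identity theorem |
| Lower edge | Continuation and Stieltjes inversion (D.2); imported limit of $\lambda_{\min}(B)$ (D.1) | One test vector in Gordon's inequality |
| FT response | Location and residue of a pole (D.5); bounds on two defects (D.4) | Mean, variance and Taylor's formula |
| Endpoint floor | Differentiation of the loss | Chebyshev's association inequality |
| Many workers | Two-sided finite-worker theorem | Weak law of large numbers |

## 3 Theory

**Standing assumptions.**

- **(A1)** The matrices $H=H_d\succeq0$ have uniformly bounded norm, and $d/m\to\gamma\in(1,\infty)$.
- **(A2)** The empirical law of the eigenvalues $h_1,\dots,h_d$ converges weakly to a law $\tau$, the tail, with $\gamma\,\tau((0,\infty))>1$.
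- **(A3)** The workers' sketches are independent, with iid $N(0,1/m)$ entries.
- **(A4)** The gradient lies on a fixed finite number of eigenvectors, the head. Their weights $w$, defined below, do not depend on $d$. Their eigenvalues converge to limits $\theta\ge\theta_{\min}>0$, and at least two distinct limits have positive weight.

The hypotheses of SSZ imply these. Proofs are in Appendices A and B.

### 3.1 The response law of a head eigenvalue

By rotation invariance we take $H$ diagonal. With $s_i$ the columns of $S$, we then have $B=\sum_i h_is_is_i^\top$. Put

$$
M=S^\top f(B)S,\qquad A=H+\lambda I,\qquad \xi=\frac{A^{-1/2}g}{\|A^{-1/2}g\|},\qquad w_i=\xi_i^2 .
$$

The *ray loss* of the direction $Mg$ is its relative squared $A$-distance to $d_\star$ after the best rescaling. In terms of $v=A^{1/2}MA^{1/2}\xi$, it is

$$
\min_{c\ge0}\|cv-\xi\|^2,\qquad\text{which equals}\quad 1-\frac{(\xi^\top v)^2}{\|v\|^2}\quad\text{if }\xi^\top v>0. \tag{3}
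$$

Replacing $s_i$ by $-s_i$ preserves $B$ and the law of $S$, and negates $M_{ij}$ for $j\ne i$. Hence $\mathbb EM$ is diagonal, and $\mathbb Ev=(r_i\xi_i)_i$ with *responses* $r_i=(h_i+\lambda)\,\mathbb E\,s_i^\top f(B)s_i$. The *mean-direction loss*, which is (3) evaluated at $\mathbb Ev$, is therefore

$$
J(r)=1-\frac{(\mathbb E_wr)^2}{\mathbb E_wr^2}=\frac{\operatorname{Var}_w(r)}{\mathbb E_wr^2}. \tag{4}
$$

The tail enters through $\bar h=\sup\operatorname{supp}\tau$ and

$$
a=\gamma\!\int\! h\,d\tau,\qquad \sigma^2=\gamma\!\int\! h^2d\tau,\qquad D_k(u)=\gamma\!\int\!\Big(\frac h{h+u}\Big)^kd\tau,\qquad \ell(u)=u\{1-D_1(u)\}.
$$

By (A2), $D_2$ decreases strictly from a value above one to zero, so a unique $\mu_0>0$, the *fold*, satisfies $D_2(\mu_0)=1$. Put

$$
a_-=-\ell(\mu_0)=\mu_0\{D_1(\mu_0)-1\},
$$

which is positive because $D_1>D_2$. Since $\ell'=1-D_2$, the map $\ell$ is an increasing bijection from $(\mu_0,\infty)$ onto $(-a_-,\infty)$.

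As in SSZ, a fixed shift is *stable* if $\alpha>-a_-$, and a negative shift is *guarded*. This means that, for a fixed $\eta\in(0,a_-+\alpha)$, the worker uses $\alpha$ when $\lambda_{\min}(B)+\alpha\ge\eta$ and a fixed positive shift otherwise. The shift zero may be used with or without a guard.

Fix a head index $j$ with $h_j\to\theta$, and write $s=s_j$. Since $\mathbb E\|s\|^2=1$, the spectral theorem gives a random variable $X_d\ge0$ such that

$$
\mathbb Ef(X_d)=\mathbb E\,s^\top f(B)s\qquad\text{for every Borel }f\ge0. \tag{5}
$$

**Proposition 3.1** (Response law). *Under (A1)–(A4), $X_d$ converges in law to a random variable $X_\theta$ with*

$$
X_\theta\ge a_-,\qquad \mathbb EX_\theta=\theta+a,\qquad \operatorname{Var}X_\theta\le\sigma^2, \tag{6}
$$

*and*

$$
\mathbb E\,\frac1{X_\theta+\ell(\kappa)}=\frac1{\theta+\kappa}\qquad\text{for every }\kappa>\mu_0. \tag{7}
$$

The FT bounds use only (6), and the endpoint floor comes from (7).

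### 3.2 Rate separation from two moments

The filter (1) is bounded and continuous on $[0,\infty)$. By Proposition 3.1, the limiting FT response therefore exists and equals

$$
r_\theta(t)=(\theta+\lambda)\,\mathbb Ef_t(X_\theta).
$$

Let $R_{\infty,\mathrm{FT}}(\nu,t)$ be the loss (4) of these responses, and let $J_{\rm end}(\kappa)$ be the loss of the responses $(\theta+\lambda)/(\theta+\kappa)$.

**Theorem 3.2** (Rate separation). *Assume (A1)–(A4) and $0<\lambda\le\rho\mu_0$ for some $\rho<1$. Set $\zeta=\mu_0/\theta_{\min}$ and $\nu=a-\lambda$.*

*(i) The mean-direction loss of each stable endpoint converges, and its limit is at least*

$$
J_{\rm end}(\mu_0)\ge(1-\rho)^2\zeta^2V,\qquad V=\operatorname{Var}_w\Big(\frac{\theta_{\min}}{\theta+\mu_0}\Big)>0. \tag{8}
$$

*(ii) We have $\nu>a_-$, so the shift $-\nu$ is not stable. For each head eigenvalue $\theta$ and each $t>0$,*

$$
0\le r_\theta(t)-\big(1-e^{-(\theta+\lambda)t}\big)\le\frac{(\theta+\lambda)\,\sigma^2}{(\theta+a-a_-)^2}\;t\,e^{(\nu-a_-)t}. \tag{9}
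$$

*(iii) Suppose that $\bar h\le\mu_0$ and $\zeta<1$. Take $t=2\log(1/\zeta)/\theta_{\min}$ and put $\beta_\zeta=8\zeta^2\log(1/\zeta)\,e^{6\zeta\log(1/\zeta)}$. Then*

$$
-\zeta^2\le r_\theta(t)-1\le\beta_\zeta,\qquad R_{\infty,\mathrm{FT}}(\nu,t)\le\frac{(\zeta^2+\beta_\zeta)^2}{4(1-\zeta^2)^2}=O\big(\zeta^4\log^2(1/\zeta)\big). \tag{10}
$$

*(iv) For each $t>0$, the expected ray loss of the average of $q$ FT directions tends to $R_{\infty,\mathrm{FT}}(\nu,t)$ as $d,m,q\to\infty$, however slowly $q$ grows.*

**Recovering the SSZ statement.** Parts (i) and (iv) are their conclusions unchanged. In place of (9), they prove for outliers $\theta>\bar h$ that

$$
-\big(m_\theta+\varepsilon_\theta/\theta+e^{-\theta t}\big)\le r_\theta(t)-1\le(\theta+\lambda)\,m_\theta\,t\,e^{(\nu-a_-)t},
$$

where $m_\theta=\gamma\int h^2(\theta-h)^{-2}d\tau$ and $\varepsilon_\theta=\gamma\int h^2(\theta-h)^{-1}d\tau$. This follows from (9), because $\varepsilon_\theta\ge0$, $m_\theta\ge\sigma^2/\theta^2$ and $a>a_-$.

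In place of (10), they prove for $\zeta\le1/4$ that $|r_\theta(t)-1|\le\delta_\zeta$, and that $R_{\infty,\mathrm{FT}}\le\delta_\zeta^2/(1-\delta_\zeta)^2$ if $\delta_\zeta<1$, where

$$
\delta_\zeta=14\zeta^2+18\zeta^2\log(1/\zeta)\,e^{6\zeta\log(1/\zeta)}.
$$

Both follow from (10), because $\zeta^2+\beta_\zeta\le\delta_\zeta$.

**Why two moments suffice.** SSZ split the law of $X_\theta$ into an atom of mass $1-m_\theta$ at $\theta+a+\varepsilon_\theta$ and a remainder, and they bound the two pieces separately. The atom lies to the right of $\theta+a$, and the remainder pulls the mean back by exactly the same amount. Expanding around the mean uses this cancellation. The linear term vanishes, so neither the position nor the mass of the atom is needed.

## 4 Conclusion

At the level $\nu=a-\lambda$, the mean FT response is the response of the exact Newton flow plus a nonnegative Jensen gap. The variance of the response law bounds that gap by $O(\zeta^2\log(1/\zeta))$, and squaring gives the fourth-order loss. The same law, tested against a shifted inverse, gives the second-order endpoint floor.

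## References

Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *The Annals of Probability*, 26(1):316–345, 1998.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57(297):33–45, 1962.

B. Collins and Y. Yamagishi. A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pp. 317–366. North-Holland, 2001.

M. Dereziński, B. Bartan, M. Pilanci, and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

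G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pp. 84–106. Springer, 1988.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6(1):199–225, 2024.

J. G. Liao and A. Berg. Sharpening Jensen's inequality. *The American Statistician*, 73(3):278–281, 2019. arXiv:1707.08644.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

E. Romanov, F. Zhang, and M. Pilanci. Newton meets Marchenko–Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing. In *International Conference on Learning Representations*, 2025.

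J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):175–192, 1995.

J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):295–309, 1995.

N. Subedi, I. Snahoshchenko, and P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026. Appendix numbers and the constant $\delta_\zeta$ are quoted from the ICLR 2027 submission of the same title.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

P. Zhao. Beyond negative-ridge endpoints: Mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474, 2026.

## A The Response Law

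### A.1 Imported Gaussian bounds

Let $G\in\mathbb R^{d\times m}$, $z\in\mathbb R^d$ and $z'\in\mathbb R^m$ have independent standard normal entries. We use two published inequalities.

**Gordon's inequality** (Gordon, 1988; in this form, Thrampoulidis et al., 2014, Theorem II.1(i), with the unit sphere as the first set). For every nonempty compact $Y\subset\mathbb R^d$ and every $c\in\mathbb R$,

$$
\Pr\Big\{\min_{\|x\|=1}\max_{y\in Y}y^\top Gx<c\Big\}\le2\Pr\Big\{\max_{y\in Y}\big(z^\top y-\|z'\|\,\|y\|\big)\le c\Big\}. \tag{11}
$$

**Norm bound** (Davidson & Szarek, 2001, Theorem II.13). For $x\ge0$, $\Pr\{\|G\|>\sqrt d+\sqrt m+x\}\le e^{-x^2/2}$. Integrating this tail gives $\sup_d\mathbb E\|S\|^4<\infty$, which is needed only for part (iv).

We also use the chi-square moments $\mathbb E\|s\|^4=1+2/m\le3$ and $\mathbb E\|s\|^{2k}\to1$ for fixed $k$.

### A.2 The lower edge

**Lemma A.1** (Smallest eigenvalue). *For every $b\in(0,a_-)$, $\Pr\{\lambda_{\min}(B)<b\}\to0$.*

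*Proof.* In (11), take $G=\sqrt m\,S^\top$ and let $Y$ be the image of the closed unit ball under $H^{1/2}$. The min–max is then $\sqrt{m\lambda_{\min}(B)}$. On the right side, use the test vector

$$
y=H^{1/2}p/\|p\|\in Y,\qquad p=H^{1/2}(H+\mu_0I)^{-1}z .
$$

For continuous $\phi$, the sum $m^{-1}\sum_i\phi(h_i)z_i^2$ has variance $O(1/m)$, so it tends in probability to $\gamma\int\phi\,d\tau$. Since $D_2(\mu_0)=1$, this gives

$$
\frac{z^\top H^{1/2}p}m\to D_1(\mu_0),\qquad \frac{\|H^{1/2}p\|^2}m\to1,\qquad \frac{\|p\|^2}m\to\gamma\!\int\!\frac{h\,d\tau}{(h+\mu_0)^2}=\frac{D_1(\mu_0)-1}{\mu_0}.
$$

Also $\|z'\|^2/m\to1$. Hence, in probability,

$$
\frac{z^\top y-\|z'\|\,\|y\|}{\sqrt m}\to\frac{D_1(\mu_0)-1}{\sqrt{\{D_1(\mu_0)-1\}/\mu_0}}=\sqrt{a_-}.
$$

The right side of (11) therefore tends to zero at $c=\sqrt{mb}$. □

### A.3 Proof of Proposition 3.1

Write $B_i=B-h_is_is_i^\top$, which is independent of $s_i$.

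*Step 1: two moments.* With $s=s_j$,

$$
\{B-(\theta+a)I\}s=(B_j-aI)s+(h_j\|s\|^2-\theta)s .
$$

The last term tends to zero in $L^2$ by the chi-square moments. The matrix $B_j$ has mean $a_dI$, where $a_d=m^{-1}\sum_{i\ne j}h_i\to a$. Its entries have variance $m^{-2}\sum_{i\ne j}h_i^2$ off the diagonal and twice that on it. Since $\mathbb Ess^\top=I/m$,

$$
\mathbb E\,s^\top(B_j-aI)s=a_d-a\to0,\qquad \mathbb E\|(B_j-aI)s\|^2=(a_d-a)^2+\frac{m+1}{m^2}\sum_{i\ne j}h_i^2\to\sigma^2 .
$$

By (5), it follows that

$$
\mathbb EX_d\to\theta+a,\qquad \mathbb E(X_d-\theta-a)^2\to\sigma^2. \tag{12}
$$

*Step 2: positive shifts.* Fix $\alpha>0$ and write $\alpha=\ell(\kappa)$ with $\kappa>\mu_0$. Put

$$
Q=(B+\alpha I)^{-1},\qquad Q_i=(B_i+\alpha I)^{-1},\qquad y_i=s_i^\top Q_is_i,\qquad K=m/\operatorname{tr}Q\ge\alpha .
$$

Given $B_i$, the variable $y_i$ has mean $\operatorname{tr}Q_i/m$ and variance at most $2/(m\alpha^2)$. The matrix $Q_i-Q$ has rank at most one and norm at most $1/\alpha$. Hence $\mathbb E|y_i-1/K|\le3/(\alpha\sqrt m)$. The Sherman–Morrison formula gives $s_i^\top Qs_i=y_i/(1+h_iy_i)$, which is a 1-Lipschitz function of $y_i\ge0$. Thus, for every $i$,

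$$
\mathbb E\Big|s_i^\top Qs_i-\frac1{h_i+K}\Big|\le\frac3{\alpha\sqrt m}. \tag{13}
$$

The trace of $Q(B+\alpha I)=I$ reads $\alpha\operatorname{tr}Q+\sum_ih_is_i^\top Qs_i=m$. Dividing by $m$ and using (13),

$$
\psi_d(K)\to1\ \text{ in probability},\qquad\text{where}\quad\psi_d(u)=\frac\alpha u+\frac1m\sum_i\frac{h_i}{h_i+u}.
$$

The functions $\psi_d$ are deterministic and decreasing. Their pointwise limit $\alpha/u+D_1(u)$ is strictly decreasing and equals one at $u=\kappa$. Comparing $\psi_d(K)$ with $\psi_d(\kappa\pm\epsilon)$ shows that $K\to\kappa$ in probability. Now (13) at $i=j$ and bounded convergence give

$$
\mathbb E\,\frac1{X_d+\alpha}\to\frac1{\theta+\kappa}. \tag{14}
$$

*Step 3: the limit.* The sequence $X_d$ is tight by (12). A law on $[0,\infty)$ is determined by the values $\mathbb E(X+\alpha)^{-1}$, $\alpha>0$, which form its iterated Laplace transform. By (14) all subsequential limits agree, so $X_d$ converges in law to some $X_\theta$.

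The second moments in (12) are bounded, so the means converge, and Fatou's lemma bounds the variance. For $0<b<a_-$, Cauchy–Schwarz and Lemma A.1 give

$$
\Pr\{X_d<b\}\le\mathbb E\big[\|s\|^2\,\mathbf 1\{\lambda_{\min}(B)<b\}\big]\le\sqrt{3\Pr\{\lambda_{\min}(B)<b\}}\to0 .
$$

Hence $X_\theta\ge a_-$, which completes (6).

Finally, $\ell$ is real-analytic and exceeds $-a_-$ on $(\mu_0,\infty)$, so both sides of (7) are real-analytic on that interval. They agree for large $\kappa$ by (14), and therefore throughout it. □

## B Rate Separation

### B.1 The Jensen gap

**Lemma B.1** (Two-moment bound). *Let $X\ge b$ have mean $c>b$ and finite variance. Let $f\in C^2[b,\infty)$ be such that $f$ and $f''$ are both nonnegative and nonincreasing. Then*

$$
0\le\mathbb Ef(X)-f(c)\le f(b)\,\frac{\operatorname{Var}X}{(c-b)^2}.
$$

*Proof.* Taylor's formula reads

$$
f(x)=f(c)+f'(c)(x-c)+(x-c)^2\,T(x),\qquad T(x)=\int_0^1(1-u)f''\big(c+u(x-c)\big)\,du .
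$$

The function $T$ is nonnegative and nonincreasing, so taking expectations gives $0\le\mathbb Ef(X)-f(c)\le T(b)\operatorname{Var}X$. At $x=b$ the formula gives $(c-b)^2T(b)=f(b)-f(c)+f'(c)(c-b)\le f(b)$. □

### B.2 Proof of the rate-separation theorem

*Step 1: scales.* Since $D_2(\mu_0)=1$, the measure $d\pi=\gamma h^2(h+\mu_0)^{-2}d\tau$ is a probability measure on $[0,\bar h]$. From the definitions,

$$
a-a_-=\mu_0+\gamma\!\int\!\frac{h^2}{h+\mu_0}\,d\tau=2\mu_0+\int h\,d\pi,\qquad \sigma^2=\int(h+\mu_0)^2d\pi .
$$

Therefore

$$
2\mu_0\le a-a_-\le2\mu_0+\bar h,\qquad \sigma\le\mu_0+\bar h. \tag{15}
$$

As $\lambda<\mu_0$, we get $\nu=a-\lambda>a_-$.

*Step 2: the FT response.* Both $f_t$ and $f_t''(x)=\int_0^tu^2e^{-(x-\nu)u}du$ are positive and decreasing, and $f_t(a_-)\le te^{(\nu-a_-)t}$. By (6), Lemma B.1 applies to $X_\theta$ with $b=a_-$ and $c=\theta+a$:

$$
0\le\mathbb Ef_t(X_\theta)-f_t(\theta+a)\le\frac{\sigma^2}{(\theta+a-a_-)^2}\;t\,e^{(\nu-a_-)t}.
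$$

Multiplying by $\theta+\lambda$ and using (2) proves (ii).

*Step 3: rates.* Under the hypotheses of (iii), (15) gives $\sigma^2\le4\mu_0^2$ and $\lambda\le a-a_-\le3\mu_0$. The right side of (9) is then at most

$$
\frac{4\mu_0^2}{\theta_{\min}}\;t\,e^{3\mu_0t}=\beta_\zeta ,
$$

while $e^{-(\theta+\lambda)t}\le\zeta^2$. All head responses thus lie in $[1-\zeta^2,\,1+\beta_\zeta]$. Their variance is at most the squared half-length of this interval, and their second moment is at least $(1-\zeta^2)^2$. With (4), this proves (iii).

*Step 4: endpoint responses.* Write a stable shift as $\alpha=\ell(\kappa)$ with $\kappa>\mu_0$. We show that $\mathbb EM_{jj}\to1/(\theta+\kappa)$ at each head index, so that the limiting loss is $J_{\rm end}(\kappa)$. For $\alpha>0$ this is (14).

For $\alpha\le0$, take the margin $\eta\in(0,a_-+\alpha)$ and the bounded continuous function $\phi(x)=1/\max\{x+\alpha,\eta\}$. On the event $\lambda_{\min}(B)+\alpha\ge\eta$ we have $M_{jj}=s^\top\phi(B)s$, and the probability of this event tends to one by Lemma A.1. Off the event, both quantities are at most a constant times $1+\|s\|^2$. (For the unguarded shift zero, choose any such $\eta$ and note that $B\succeq h_jss^\top$ gives $M_{jj}\le1/h_j$.) By Cauchy–Schwarz and Proposition 3.1,

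$$
\lim\mathbb EM_{jj}=\mathbb E\phi(X_\theta)=\mathbb E\,\frac1{X_\theta+\alpha}=\frac1{\theta+\kappa}.
$$

*Step 5: the endpoint floor.* Factor the response as

$$
r=\frac{\theta+\lambda}{\theta+\kappa}=r_0\,y,\qquad r_0=\frac{\theta+\lambda}{\theta+\mu_0},\qquad y=\frac{\theta+\mu_0}{\theta+\kappa}.
$$

Both factors are positive and increasing in $\theta$, because $\lambda<\mu_0<\kappa$. Let $\tilde{\mathbb E}$ average with weights proportional to $w\,r_0$. Increasing functions of $\theta$ have nonnegative covariance (Chebyshev's association inequality), so

$$
\frac{\mathbb E_wr^2}{\mathbb E_wr_0}=\tilde{\mathbb E}[r_0y^2]\ \ge\ \tilde{\mathbb E}[r_0]\,\tilde{\mathbb E}[y^2]\ \ge\ \tilde{\mathbb E}[r_0]\,(\tilde{\mathbb E}y)^2=\frac{\mathbb E_wr_0^2}{\mathbb E_wr_0}\Big(\frac{\mathbb E_wr}{\mathbb E_wr_0}\Big)^2 .
$$

By (4), this says that $J_{\rm end}(\kappa)\ge J_{\rm end}(\mu_0)$. Since $r_0=1-(\mu_0-\lambda)/(\theta+\mu_0)$ lies in $(0,1)$,

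$$
J_{\rm end}(\mu_0)\ge\operatorname{Var}_w(r_0)=\frac{(\mu_0-\lambda)^2}{\theta_{\min}^2}\,V\ge(1-\rho)^2\zeta^2V. \tag{16}
$$

Assumption (A4) gives $V>0$, which proves (i).

*Step 6: worker averaging.* Let $v$ be the vector in (3) for one FT worker, and let $\bar v$ be the average of $q$ independent copies. We have $\|v\|\le\|A\|\,te^{\nu t}\|S\|^2$, so the norm bound gives $\mathbb E\|\bar v-\mathbb Ev\|^2=O(1/q)$ uniformly in $d$. Since $\mathbb Ev=(r_i\xi_i)_i$ and the head responses converge,

$$
\xi^\top\bar v\to\mathbb E_w\,r_\theta(t)>0,\qquad \|\bar v\|^2\to\mathbb E_w\,r_\theta(t)^2
$$

in probability. By (3), the ray loss of the average tends in probability to $R_{\infty,\mathrm{FT}}(\nu,t)$. It lies in $[0,1]$, so its expectation converges too. This proves (iv). □

### B.3 Scope of the proof

**The stability threshold.** The theorem defines stability by $\alpha>-a_-$, and its proof needs only that $a_-$ is a lower bound for the edge. Proposition 3.1 also shows that this bound is exact. Differentiating (7) gives

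$$
\ell'(\kappa)\,\mathbb E\{X_\theta+\ell(\kappa)\}^{-2}=(\theta+\kappa)^{-2}.
$$

As $\kappa\downarrow\mu_0$ we have $\ell'(\kappa)\to0$, so the expectation diverges. Hence $\Pr\{X_\theta<b\}>0$ for every $b>a_-$. The Cauchy–Schwarz bound in Step 3 of Appendix A.3, which holds for any $b$, then gives $\liminf\Pr\{\lambda_{\min}(B)<b\}>0$. So no shift below $-a_-$, including $-\nu$, keeps $B+\alpha I$ positive definite with probability tending to one.

**What is not covered.** Like the original theorem, Theorem 3.2 concerns Gaussian sketches in the proportional limit, with parameters fixed before the sketches are drawn. We do not reprove the separate results of SSZ on finitely many workers or on gradients spread over the tail.
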